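# Diffusion Training Needs Order $d$ Noised Copies per Observation to Match Maximum Likelihood: A Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models are trained on noised copies of the data. If the noise is integrated out exactly, this is asymptotically as efficient as maximum likelihood. With finitely many copies, the known guarantees for general distributions lose a polynomial factor in the dimension. We show that a loss is unavoidable and determine its size. Consider $n$ observations in $\mathbb R^d$, $N$ noised copies in total, $M$ candidate denoisers, and noise levels spanning a logarithmic range $\Lambda$. In high dimension, the minimax squared Hellinger error of the generated distribution has order $(1/n+d\Lambda/N)\log M$. Plain denoising score matching attains this rate without any smoothness assumption. The lower bound holds for every loss and optimizer, every coupling of the noise draws, and adaptive importance sampling of the noise level. The bounds match up to constants when the approximation error is a fixed fraction of the rate, however small, and up to a squared logarithm when it is polynomially smaller.

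## 1 Introduction

Denoising score matching (DSM), due to Vincent (2011), fits a model by corrupting the observations with Gaussian noise and regressing the noise on the corrupted points. Averaged over a range of noise levels, it is the training objective of diffusion models (Song and Ermon, 2019; Ho et al., 2020). The objective contains an expectation over the level and the noise, which cannot be computed for a neural network. In practice, each of the $n$ observations is replaced by $m$ noised copies, typically one per epoch. Training therefore uses two resources: $n$ observations and $N=nm$ noised copies.

When the expectation is exact, that is, for $m=\infty$, the objective is closely tied to the likelihood (Song et al., 2021). For regular parametric families and a growing range of noise levels, Chewi et al. (2025) prove that its minimizer satisfies

$$\sqrt n\,(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\mathcal I(\theta_0)^{-1}\big),\tag{1.1}$$

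where $\mathcal I$ is the Fisher information. The maximum likelihood estimator (MLE) has the same limit. Over a class of $M$ densities containing the truth, the MLE also has squared Hellinger error $O(\log M/n)$ in any dimension (see Zhang, 2006).

Less is known when the noise is sampled. The bounds of Block et al. (2020) and Gupta et al. (2024) contain a polynomial in $d$ on top of the complexity of the class. Kumar et al. (2025) remove nearly all of this factor, but they assume smoothness and noise each observation along a finely discretized trajectory. To our knowledge, the following two questions are open.

**Question 1:** Is the dimension factor an artifact of the analysis, or of the particular loss and noise sampling scheme?

**Question 2:** How many noised copies per observation are needed to reach the dimension-free rate of the MLE?

We answer both by finding the minimax rate. If the noise variances range over $[t_0,T]$ and $\Lambda:=\log(T/t_0)$, it is

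$$r:=1\wedge\left\{\left(\frac1n+\frac{d\Lambda}{N}\right)\log M\right\}.\tag{1.2}$$

In the worst case, $n$ observations with $m$ copies each are therefore worth about $nm/(m+d\Lambda)$ observations given to the MLE.

The obstruction comes from mixture weights. A noised point is informative about the weight of its own component only while the posterior is undecided about that component. With exponentially many separated components, this lasts for a logarithmic time of order $1/d$. We arrange the components so that, at every noise level, only a fraction of order $1/(d\Lambda)$ of the copies is informative.

**Our contributions.**

1. We prove a lower bound for all training procedures that evaluate the candidates at noised copies of the data, in the sense of Definition 2.2 (Theorem 3.6). The factor $d\Lambda$ cannot be removed by reweighting, variance reduction or a different loss.
2. We exhibit an exactly specified one-parameter model in which the asymptotic variance of DSM exceeds that of the MLE by a factor of order at least $d\Lambda/m$ (Proposition 3.7).
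3. We show that plain DSM attains (1.2) for every compactly supported distribution and every finite class of clipped denoisers, up to the approximation error (Theorem 3.9). No smoothness or isoperimetry is assumed.

**Further related work.** Oko et al. (2023) obtain nearly minimax rates in fixed dimension and discuss sampling the noise. George et al. (2025) compute learning curves as a function of $m$ for random features and Gaussian data. Common variance reduction methods include importance sampling of levels (Nichol and Dhariwal, 2021), low-discrepancy sampling (Kingma et al., 2021) and modified targets (Xu et al., 2023). Prabhudesai et al. (2025) observe that masked diffusion models keep improving over many epochs.

Wenliang and Kanagawa (2020) and Koehler et al. (2023) study the insensitivity of scores to mixture weights. Abrupt changes of the posterior along a Gaussian channel appear in Niles-Weed and Zadik (2020), Biroli et al. (2024) and Li and Chen (2024).

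Our construction is closest to that of Xun and Price (2026), who prove that *sampling* needs $\widetilde\Omega(\sqrt d)$ distinct noise levels. We borrow from them the use of an exponentially large codebook and of an approximate score that ignores the codebook's hidden information outside an informative region. Wang and Zhang (2026) give a sampler that uses $O(\sqrt d)$ distinct levels. Both papers take a trained score as given. Our results concern training, where the answer is linear in $d$.

**Organization of the paper.** Section 2 sets up the model and the training procedures. Section 3 contains the lower bounds, followed by the upper bound. Section 4 discusses their scope. The appendices hold the deferred proofs.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $x\wedge y$ for the minimum, $x\vee y$ for the maximum, and $[k]:=\{1,\dots,k\}$. The symbols $c$, $C$ and $\lesssim$ involve only absolute constants. The Hellinger distance is defined by $H^2(P,Q):=1-\int\sqrt{dP\,dQ}$. A noise variance $t$ and its logarithm $u=\log t$ are used interchangeably, and integrals in $du$ run over $[\log t_0,\log T]$.

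### 2.2 Statistical model

The observations $X_1,\dots,X_n$ are i.i.d. from a compactly supported law $P$ on $\mathbb R^d$. For $X\sim P$ and an independent $Z\sim\mathcal N(0,\mathbb I_d)$, let $P_t$ be the law of $Y_t:=X+\sqrt t\,Z$, with density $p_t$. The optimal noise predictor is

$$z_P(y,t):=\mathbb E[Z\mid Y_t=y]=-\sqrt t\,\nabla\log p_t(y).$$

A *candidate* is a measurable map $f:\mathbb R^d\times[t_0,T]\to\mathbb R^d$ with $|f|\le b$, where $b\ge3\sqrt d$ is a clipping level. It generates the law $Q_f$ of $\hat Y_{T-t_0}$, where

$$d\hat Y_s=-\frac{f(\hat Y_s,T-s)}{\sqrt{T-s}}\,ds+dW_s,\qquad \hat Y_0\sim\mathcal N(0,T\mathbb I_d).\tag{2.1}$$

Its approximation error is the usual integrated score error,

$$\mathcal R_P(f):=\frac12\int\mathbb E\,|f(Y_t,t)-z_P(Y_t,t)|^2\,du.$$

Given a list $\mathcal F=(f_1,\dots,f_M)$ of candidates, the goal is to select $\hat f\in\mathcal F$ with small $H^2(P_{t_0},Q_{\hat f})$. For a network stored in finite precision, $\log M$ is proportional to the number of bits in its weights.

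### 2.3 Estimators

**Definition 2.1 (DSM with $m$ copies).** For $k\in[n]$ and $j\in[m]$, independently draw $\log t_{kj}$ uniformly from $[\log t_0,\log T]$ and $Z_{kj}\sim\mathcal N(0,\mathbb I_d)$. With $N=nm$, the DSM estimator $\hat f$ minimizes over $\mathcal F$ the loss

$$L(f):=\frac{\Lambda}{2N}\sum_{k,j}\big|f(X_k+\sqrt{t_{kj}}\,Z_{kj},\,t_{kj})-Z_{kj}\big|^2 .$$

The lower bound applies to a much larger class of methods.

**Definition 2.2 (Training procedure).** A procedure with budget $N$ forms points $Y_j=X_{k_j}+\sqrt{t_j}\,Z_j$, $j\in[N]$, with $t_j\in[t_0,T]$, using one of two designs.

1. *Oblivious design.* The sequence $(k_j,t_j,Z_j)_{j\le N}$ is independent of the data, and $Z_j$ is standard Gaussian given $(k_j,t_j)$. The dependence across $j$ is arbitrary.
2. *Self-tuning design.* The level $t_j$ is chosen from a fixed finite grid $\mathcal T$, depending arbitrarily on the data and on earlier evaluations. Then $k_j$ is drawn uniformly from $[n]$ and $Z_j$ is a fresh standard Gaussian. We require $\log|\mathcal T|\le (d/100)\wedge(n/(d\Lambda))$.

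The procedure observes the data, the design, and the values of *all* $M$ candidates at each $(Y_j,t_j)$, together with any derivatives that exist there. It has no other access to $\mathcal F$. It then selects an index in $[M]$ by an arbitrary, possibly randomized, rule.

Oblivious designs include Definition 2.1, stratified and antithetic sampling, and noising along a shared Brownian path. Self-tuning designs include learned distributions over time steps. The selection rule can simulate any loss and any optimizer that use these points.

## 3 Main results

### 3.1 Assumptions

**Assumption 3.1 (Admissible instance).** The clipping level is $b=3\sqrt d$. For a tolerance $\alpha>0$, the law $P$ is supported in the centered ball of radius $\sqrt{\alpha T}$, and $\min_{f\in\mathcal F}\mathcal R_P(f)\le\alpha$.

**Assumption 3.2 (High-dimensional regime).** The dimension exceeds an absolute constant $d_0$, and $M\ge4$. With $r$ as in (1.2),

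$$\alpha\le r,\qquad \Lambda\ge2\log(256\,d/\alpha),\qquad \max\{n,\Lambda,1/\alpha,\log M\}\le e^{d/100}.$$

**Remark 3.3 (Role of the assumptions).** The general upper bound in Theorem 3.9 uses neither assumption.

- Assumption 3.1 makes the initialization and approximation errors at most of order $\alpha$. Some tolerance is needed in a lower bound against all procedures, because exact predictors are real analytic and hence determined by their derivatives at one point. Proposition 3.7 treats DSM in an exact model.
- The condition on $\Lambda$ is mild. If the support radius is at least $\sqrt{dt_0}$, the size of the smallest noise, then Assumption 3.1 already forces $\Lambda\ge\log(d/\alpha)$.

### 3.2 The weakness of training with few noised copies

We first build the hard family. Fix $\delta\in(0,1/8]$ and $\theta\in(0,1/2]$. Choose an even number $K\ge e^{d/10}$ of unit vectors $c_1,\dots,c_K\in\mathbb R^{d-1}$ with $\langle c_i,c_j\rangle\le1/2$ for $i\ne j$. Greedy selection among normalized sign vectors achieves this, since by Hoeffding's inequality each choice excludes a fraction at most $e^{-(d-1)/8}$ of them. Put $x_i:=(c_i,1)\in\mathbb R^d$.

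Let $I$ be uniform on $[K]$. Independently, let $U$ have density $g(w)\propto e^{\beta w}$ on $[u_-,u_-+\Lambda/2]$, where

$$u_-:=\log(128\,d\,t_0),\qquad \beta:=\frac{2\log(1/\delta)}{\Lambda}.$$

The reference law $P^0$ is the law of $X=e^{U/2}x_I$. It lives on disjoint segments of $K$ rays, inside the centered ball of radius $R$, where

$$R^2=256\,d\,e^{-\Lambda/2}\,T.\tag{3.1}$$

Under $P^0$, define the following functions of $(y,t)$:

$$\pi_i:=\mathbb P(I=i\mid Y_t=y),\qquad z:=z_{P^0},\qquad v_i:=\mathbb E[Z\mid Y_t=y,I=i]-z.$$

The set of *undecided* rays is $S(y,t):=\{i:\delta\le\pi_i\le1-\delta\}$. It has at most $1/\delta$ elements.

Group the indices into the pairs $\{1,2\},\{3,4\},\dots$. A *sign vector* is an $a\in\{\pm1\}^K$ with opposite signs within each pair. Let $P^a$ be the law of $X$ when $\mathbb P(I=i)=(1+\theta a_i)/K$. Since $\sum_i\pi_iv_i=0$, Bayes' rule gives

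$$p^a_t=p^0_t\Big(1+\theta\sum_i\pi_ia_i\Big),\qquad z_{P^a}=z+\frac{\theta\sum_i\pi_ia_iv_i}{1+\theta\sum_i\pi_ia_i}.\tag{3.2}$$

Our candidates keep only the undecided rays. Take a smooth $\chi:[0,1]\to[0,1]$ that equals one on $[2\delta,1-2\delta]$ and vanishes outside $[\delta,1-\delta]$. Let $f^a$ be the projection onto the centered ball of radius $3\sqrt d$ of

$$\tilde f^a:=z+\frac{\theta\sum_i\chi(\pi_i)\pi_ia_iv_i}{1+\theta\sum_i\chi(\pi_i)\pi_ia_i}.$$

The next two lemmas are proved in Appendices B.1 and B.2. The first is the key step, and it holds at every noise level.

**Lemma 3.4 (The true ray is rarely undecided).** Under $P^0$, for every $t>0$,

$$\mathbb P\big(I\in S(Y_t,t)\big)\le q:=\frac{C\log^2(1/\delta)}{d\Lambda}+2\delta^{-1/2}e^{-d/40}.$$

The probability that $S(Y_t,t)$ meets the pair containing $I$ is at most $2q$.

**Lemma 3.5 (Properties of the hard family).** Let $a$ be a uniformly random sign vector.

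1. In a neighborhood of $(y,t)$, the candidate $f^a$ depends on $a$ only through $(a_i)_{i\in S(y,t)}$.
2. $\mathbb E_a\,\mathcal R_{P^a}(f^a)\le C\theta^2\delta+3\Lambda e^{-9d/16}$.
3. For every fixed law $Q$, we have $\mathbb P_a\big(H^2(P^a_{t_0},Q)<\theta^2/96\big)\le e^{-K/16}$.

**Theorem 3.6 (Lower bound for all training procedures).** Grant Assumption 3.2. For every training procedure with budget $N$, there is an instance $(P,\mathcal F)$ satisfying Assumption 3.1 on which

$$\mathbb E\,H^2(P_{t_0},Q_{\hat f})\ge\frac{c\,r}{\log^2(8r/\alpha)}.$$

*Proof.* Set $\delta:=\alpha/(8r)$ and $\theta^2:=c_1r/\log^2(1/\delta)$, where $c_1\le1/4$ is a small absolute constant. Draw independent uniform sign vectors $a^1,\dots,a^M$ and an independent uniform index $J\in[M]$. The instance is $P=P^{a^J}$ and $\mathcal F=(f^{a^1},\dots,f^{a^M})$.

**Step 1: Information bound.** After each point $(Y_j,t_j)$ is formed, disclose the signs of all $M$ vectors on every pair that meets $S(Y_j,t_j)$. By part 1 of Lemma 3.5, these signs determine what the procedure observes at that point. Let $V$ consist of the data, the procedure's own randomness, and the disclosed signs. The data determine their ray indices $I_1,\dots,I_n$. Let $n'$ count the $k$ for which the pair of $I_k$ is disclosed.

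The data and the procedure's randomness are independent of $J$. Given these and $J$, the signs are independent across pairs and across the $M$ vectors. They are all fair, except those of $a^J$ on pairs that contain some $I_k$.

If a pair contains exactly one observation $I_k$, then $a^J_{I_k}$ has conditional mean $\theta$, so its Kullback–Leibler (KL) divergence from a fair sign is at most $\theta^2$. If a pair contains several observations, the divergence is at most $\log2$. Under every $P^a$ the pair of $I_k$ is uniform, so the expected number of such pairs is at most $n^2/K$.

Compare with the experiment that has the same data distribution but fair disclosed signs. Its law does not depend on $J$. The next pair to be disclosed is a function of what has already been seen, so the chain rule for KL bounds the mutual information by

$$\mathrm{MI}(J;V)\le\theta^2\,\mathbb E n'+n^2/K.\tag{3.3}$$

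**Step 2: Counting disclosures.** Condition on the sign vectors and $J$. Let $h(X_k,t)$ be the probability, over $Z$, that $S(X_k+\sqrt tZ,t)$ meets the pair of $I_k$. Since $P^a\le\frac32P^0$, Lemma 3.4 gives $\mathbb Eh(X_k,t)\le3q$. For $l\neq k$, the pair of $I_l$ is uniform and independent of $X_k$. The same set therefore meets it with probability at most $2/(\delta K)$.

For an oblivious design, it follows that

$$\mathbb En'\le N\Big(3q+\frac{2n}{\delta K}\Big).$$

For a self-tuning design, Jensen's inequality and $e^x\le1+2x$ on $[0,1]$ give

$$\mathbb E\max_{t\in\mathcal T}\sum_kh(X_k,t)\le\log\sum_{t\in\mathcal T}\mathbb E e^{\sum_kh(X_k,t)}\le\log|\mathcal T|+6nq.$$

Bounding the maximum over $\mathcal T$ by a sum for the terms with $l\ne k$, we obtain

$$\mathbb En'\le N\Big(6q+\frac{\log|\mathcal T|}{n}+\frac{2n|\mathcal T|}{\delta K}\Big).$$

Assumption 3.2 gives $1/\delta\le8e^{d/100}$. For large $d$, both $\delta^{-1/2}e^{-d/40}$ and $ne^{d/100}/(\delta K)$ are thus at most $1/(d\Lambda)$. Since also $n'\le n$, both designs satisfy

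$$\mathbb En'\lesssim\log^2(1/\delta)\Big(n\wedge\frac{N}{d\Lambda}\Big)\le\frac{2\log^2(1/\delta)\log M}{r}.$$

**Step 3: Conclusion.** For small $c_1$ and large $d$, the right-hand side of (3.3) is at most $\frac14\log M$. By Fano's inequality, the selected index $\hat J$ satisfies

$$\mathbb P(\hat J\ne J)\ge1-\frac{\mathrm{MI}(J;V)+\log2}{\log M}\ge\frac14 .$$

The vector $a^J$ is independent of the other sign vectors. By part 3 of Lemma 3.5, the probability that some wrong candidate has squared Hellinger error below $\theta^2/96$ is at most $Me^{-K/16}\le1/16$.

By part 2 and Markov's inequality, the probability that $\mathcal R_P(f^{a^J})>\alpha$ is at most $Cc_1+3\Lambda e^{-9d/16}/\alpha\le1/16$. The support condition holds by (3.1) and Assumption 3.2.

Hence, with probability at least $1/8$, the instance is admissible and the error is at least $\theta^2/96$. Some admissible instance therefore has expected error at least $\theta^2/768$. $\square$

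For DSM itself, the loss persists when the model is exact and $n\to\infty$. The proof is in Appendix B.4.

**Proposition 3.7 (Asymptotic variance in an exact model).** Let $d\ge d_0$ and $2\log(2^{14}d)\le\Lambda\le e^{d/100}$. There is a family $(P_\theta)_{|\theta|\le1/2}$ on $\mathbb R^d$, with Fisher information one at $\theta_0=0$, for which the following holds.

Draw $m$ copies per observation as in Definition 2.1, but with $\log t_{kj}$ from any density $\nu$ on $[\log t_0,\log T]$ that is bounded away from zero. Weight each term of the loss by $1/\nu(\log t_{kj})$, and let $\hat\theta$ minimize it over the exact predictors $z_{P_\theta}$. Under $P_{\theta_0}$, we have $\sqrt n\,\hat\theta\xrightarrow{d}\mathcal N(0,\sigma_m^2)$, where

$$\sigma_m^2\ge\frac{c\,d\Lambda}{m}\qquad\text{and}\qquad\lim_{m\to\infty}\sigma_m^2\le\frac43 .$$

### 3.3 The benefit of repeated noising

A direct application of Bernstein's inequality to $L$ places the factor $d\Lambda$ in front of $1/n$. To avoid this, we treat the two sources of randomness separately. Given an observation, its copies are independent, and their fluctuation decreases with $m$. The conditional mean of the loss is an averaged log-likelihood ratio of two diffusion paths, and its lower tail is dimension-free.

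The following lemma, proved in Appendix B.3, records the second fact. It builds on the Girsanov representation used by Song et al. (2021) and Chen et al. (2023).

**Lemma 3.8 (Path representation).** Let $P$ be supported in the centered ball of radius $R$. For a candidate $f$, put $D:=f-z_P$, with both terms evaluated at $(Y_t,t)$. There are random variables $\Xi_f$ and $A_f\ge0$, defined jointly with $X\sim P$, such that the following holds with $\kappa(f):=\mathbb E[1\wedge A_f]$.

1. $\mathbb E[A_f\mid X]=\int\mathbb E[|D|^2\mid X]\,du$ and $\mathbb E[\Xi_f\mid X]=\int\mathbb E[\langle D,Z-z_P\rangle\mid X]\,du$. Moreover, $\mathbb E\Xi_f^2=\mathbb EA_f$.
2. For $0<\lambda\le1/4$, we have $\mathbb E\exp(\lambda\Xi_f-3\lambda A_f/8)\le\exp(-\lambda\kappa(f)/10)$.
3. $H^2(P_{t_0},Q_f)\le4\kappa(f)+R^2/(4T)$.

**Theorem 3.9 (Error bound for DSM).** Let $d\ge1$, let $P$ be supported in the centered ball of radius $R$, and let $\mathcal F$ be any list of $M$ candidates with clipping level $b\ge3\sqrt d$. The estimator of Definition 2.1 satisfies

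$$\mathbb E\,H^2(P_{t_0},Q_{\hat f})\lesssim\Big(\frac1n+\frac{b^2\Lambda}{N}\Big)\log M+\min_{f\in\mathcal F}\mathcal R_P(f)+\Lambda e^{-b^2/16}+\frac{R^2}{T}.$$

*Proof.* **Step 1: Truncation.** For a single copy, with its random level, put

$$w_f:=|f-Z|^2-|z_P-Z|^2=|D|^2-2\langle D,Z-z_P\rangle .$$

Let $\zeta:=|Z|\vee|z_P|$, $\tilde w_f:=w_f\mathbf 1\{\zeta\le b\}$ and $\eta:=4\zeta^2\mathbf 1\{\zeta>b\}$. Since $w_f=\langle D,f+z_P-2Z\rangle$,

$$|\tilde w_f|\le4b|D|,\qquad \tilde w_f\ge-4b^2,\qquad |w_f-\tilde w_f|\le\eta .$$

The variable $\eta$ does not depend on $f$, and Lemma A.1 gives $\mathbb E\eta\le24e^{-b^2/16}$. Define the i.i.d. variables

$$\ell_k(f):=\frac{\Lambda}{2m}\sum_{j=1}^m\tilde w_{f,kj}+\frac\Lambda2\,\mathbb E[\eta\mid X=X_k],\qquad k\in[n],$$

and let $\bar\ell(f)$ be their average.

**Step 2: Exponential moment.** Set $\lambda:=\frac14\wedge\frac{m}{32b^2\Lambda}$ and $\mu:=\frac{\lambda\Lambda}{2m}$, so that $\mu\le1/(64b^2)$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,

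$$\mathbb E[e^{-\mu\tilde w_f}\mid X]\le\exp\Big(-\mu\,\mathbb E[w_f\mid X]+\mu\,\mathbb E[\eta\mid X]+\frac\mu4\,\mathbb E[|D|^2\mid X]\Big).$$

By part 1 of Lemma 3.8,

$$\tfrac\Lambda2\,\mathbb E[w_f\mid X]=\mathbb E[A_f/2-\Xi_f\mid X],\qquad \tfrac\Lambda2\,\mathbb E[|D|^2\mid X]=\mathbb E[A_f/2\mid X].$$

The $m$ copies are conditionally independent, and $m\mu=\lambda\Lambda/2$. Jensen's inequality and part 2 of the lemma therefore give

$$\mathbb E e^{-\lambda\ell_k(f)}\le\mathbb E\exp\big(\mathbb E[\lambda\Xi_f-3\lambda A_f/8\mid X]\big)\le e^{-\lambda\kappa(f)/10}.$$

**Step 3: Selection.** We finish with the exponential-moment argument for likelihood estimators (Zhang, 2006). By Step 2, $\mathbb E\exp\{n\lambda(\kappa(f)/10-\bar\ell(f))\}\le1$ for every $f$. Summing over $\mathcal F$ and applying Jensen's inequality yields

$$\mathbb E\big[\kappa(\hat f)/10-\bar\ell(\hat f)\big]\le\frac{\log M}{n\lambda}\le\Big(\frac4n+\frac{32b^2\Lambda}{N}\Big)\log M.$$

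Let $f^*$ minimize $\mathcal R_P$ over $\mathcal F$. Using $\tilde w_f\le w_f+\eta$ and $L(\hat f)\le L(f^*)$, we get

$$\mathbb E\bar\ell(\hat f)\le\mathbb E[L(f^*)-L(z_P)]+\Lambda\,\mathbb E\eta\le\mathcal R_P(f^*)+24\Lambda e^{-b^2/16}.$$

Part 3 of Lemma 3.8 completes the proof. $\square$

**Corollary 3.10 (Minimax rate).** Grant Assumption 3.2. With the infimum over training procedures with budget $N$ and the supremum over instances satisfying Assumption 3.1,

$$\frac{r}{\log^2(8r/\alpha)}\lesssim\inf\sup\,\mathbb E\,H^2(P_{t_0},Q_{\hat f})\lesssim r.$$

*Proof.* The lower bound is Theorem 3.6. For the upper bound, apply Theorem 3.9 to $n_1:=n\wedge N$ observations with $m=\lfloor N/n_1\rfloor$. Then $n_1m\ge N/2$ and $1/n_1\le1/n+d\Lambda/N$. Each of the last three terms of the bound is at most $\alpha\le r$, and $H^2\le1$ always. $\square$

## 4 Discussion

Corollary 3.10 answers both questions. Suppose the tolerance is a small fixed fraction of the target error $\varepsilon$. With one copy per observation, the worst-case sample size has order $d\Lambda\log M/\varepsilon$, so the dimension factor is real. The sample size falls in proportion to $1/m$ until $m$ reaches order $d\Lambda$. At that point it has the order $\log M/\varepsilon$ of the MLE, and further copies improve only the constant.

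These are worst-case statements, and structured distributions may need fewer copies. The budget counts noised copies; it does not include the cost of optimization or of discretizing (2.1). We do not know whether the squared logarithm is necessary for very small tolerances. Finally, Definition 2.2 excludes designs that tailor the level or the noise vector to the individual observation. Whether such designs can reach the rate of the MLE with $o(d\Lambda)$ copies per observation remains open.

## A Auxiliary results

### A.1 The reverse process

Realize $Y_t=X+B_t$ with an independent Brownian motion $B$, and put $Z_t:=B_t/\sqrt t$. Write $\bar Y_s:=Y_t$ with $t=T-s$. The time reversal theorem (Haussmann and Pardoux, 1986), applied without and with conditioning on $X$, gives

$$d\bar Y_s=-\frac{z_P(\bar Y_s,t)}{\sqrt t}\,ds+dW_s=-\frac{Z_t}{\sqrt t}\,ds+dW'_s.\tag{A.1}$$

Here $W$ is a Brownian motion in the filtration of $\bar Y$, and $W'$ is one in that filtration enlarged by $X$.

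We use Girsanov's theorem in the following form (Karatzas and Shreve, 1991, Sections 3.5 and 5.3). Consider two equations with unit diffusion, the same initial law, and measurable drifts $\mu_1,\mu_2$ of at most linear growth. Their path laws are unique and equivalent. The density of the second with respect to the first is

$$\exp\Big(\int\langle\mu_2-\mu_1,dW\rangle-\frac12\int|\mu_2-\mu_1|^2ds\Big),$$

where $W$ drives the first equation. For compactly supported $P$, the predictor $z_P(y,t)=(y-\mathbb E[X\mid Y_t=y])/\sqrt t$ has linear growth on $[t_0,T]$.

### A.2 Tail and posterior identities

**Lemma A.1 (Tails).** Let $b\ge3\sqrt d$, and let $\xi$ be either $Z$ or $z_P(Y_t,t)$. Then $\mathbb E[|\xi|^2\mathbf 1\{|\xi|>b\}]\le3e^{-b^2/16}$.

*Proof.* We have $x^2\mathbf 1\{x>b\}\le3e^{x^2/4-b^2/8}$. By Jensen's inequality, $\mathbb Ee^{|\xi|^2/4}\le\mathbb Ee^{|Z|^2/4}=2^{d/2}\le e^{b^2/16}$. $\square$

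The next lemma is a version of de Bruijn's identity, in the notation of Section 3.2.

**Lemma A.2 (Evolution of the posterior).** For $\Psi\in C^2([0,1]^K)$, under $P^0$,

$$-\frac{d}{du}\,\mathbb E\,\Psi\big(\pi(Y_t,t)\big)=\frac12\,\mathbb E\sum_{i,j}\partial_{ij}\Psi(\pi)\,\pi_i\pi_j\langle v_i,v_j\rangle .$$

*Proof.* By the Markov property, $\pi_i(Y_t,t)=\mathbb P(I=i\mid Y_\tau,\ \tau\ge t)$ is a martingale in reverse time. Differentiating Bayes' rule gives $\nabla\pi_i=-\pi_iv_i/\sqrt t$. By (A.1), used with any horizon larger than $t$, we get $d\pi_i=-\pi_i\langle v_i,dW\rangle/\sqrt t$. Apply Itô's formula and take expectations. Since $|v_i|\le2R/\sqrt t$, the stochastic integral has mean zero and the right-hand side is continuous in $u$. $\square$

## B Omitted proofs

### B.1 Proof of Lemma 3.4

**Step 1: A Bayes risk.** Choose a continuous $\omega$ with $\mathbf 1_{[\delta,1-\delta]}\le\omega\le\mathbf 1_{[\delta/2,1-\delta/2]}$. Define a convex function $\varphi$ by

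$$\varphi(0)=\varphi'(0)=0,\qquad\varphi''(x)=\frac{\omega(x)}{x(1-x)^2}.$$

Integration gives $\varphi(1)=\int_0^1(1-x)\varphi''(x)\,dx\le2\log(2/\delta)$ and $\varphi'(1)\le2\log(2/\delta)+2/\delta\le4/\delta$.

For a probability vector $p$ and an index $i$, consider the Bregman loss

$$\mathsf L(p,i):=\sum_j\Big[\varphi(\mathbf 1_{j=i})-\varphi(p_j)-\varphi'(p_j)(\mathbf 1_{j=i}-p_j)\Big].$$

All summands are nonnegative. The one with $j=i$ is at most $\varphi'(1)$, and each other one is at most $p_j\varphi'(1)$. Thus $0\le\mathsf L\le8/\delta$. By convexity, the posterior $\pi$ is the Bayes rule for predicting $I$ from $Y_t$, and its risk is

$$G(u):=\varphi(1)-\mathbb E\sum_i\varphi(\pi_i)\le2\log(2/\delta).$$

By Lemma A.2,

$$G'(u)=\frac12\,\mathbb E\sum_i\varphi''(\pi_i)\,\pi_i^2|v_i|^2.\tag{B.1}$$

**Step 2: The risk changes slowly.** The normalized observation is $Y_t/\sqrt t=\rho\,x_I+Z$, where $\rho:=e^{(U-u)/2}$. Raising $u$ by $\epsilon>0$ is therefore the same as replacing $U$ by $U-\epsilon$.

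Fix the Bayes rule of level $u$, viewed as a function of the normalized observation. For $w\in\mathbb R$, let $k(w)\in[0,8/\delta]$ be its risk when $U$ is set to $w$. Using this rule at level $u+\epsilon$ gives

$$G(u)=\int k(w)g(w)\,dw,\qquad G(u+\epsilon)\le\int k(w)g(w+\epsilon)\,dw.$$

For $w\ge u_-$, we have $g(w+\epsilon)\le e^{\beta\epsilon}g(w)$. For $w\in[u_--\epsilon,u_-)$, we have $g(w+\epsilon)\le e^{\beta\epsilon}g(u_-)$, and $g(u_-)=\beta\delta/(1-\delta)\le2\beta\delta$. For smaller $w$, the shifted density vanishes. Hence $G(u+\epsilon)\le e^{\beta\epsilon}(G(u)+16\beta\epsilon)$. Letting $\epsilon\downarrow0$,

$$G'(u)\le\beta\big(2\log(2/\delta)+16\big)\lesssim\frac{\log^2(1/\delta)}{\Lambda}.\tag{B.2}$$

**Step 3: Large radii.** Put $\rho_i:=\mathbb E[\rho\mid Y_t=y,I=i]$, so that $-v_i=\rho_ix_i-\sum_j\pi_j\rho_jx_j$. The vector $n_i:=(c_i,-1/2)$ has norm $\sqrt5/2$. It satisfies $\langle x_i,n_i\rangle=1/2$ and $\langle x_j,n_i\rangle\le0$ for $j\ne i$. Taking the inner product of $-v_i$ with $n_i$ gives

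$$|v_i|\ge(1-\pi_i)\rho_i/\sqrt5 .$$

Consequently, $\varphi''(\pi_i)\pi_i^2|v_i|^2\ge\pi_i\rho_i^2/5$ for $i\in S$. Set $\rho_*^2:=(\log K)/8\ge d/80$. By (B.1) and (B.2),

$$\mathbb P(I\in S,\ \rho_I\ge\rho_*)=\mathbb E\sum_i\pi_i\mathbf 1\{i\in S,\ \rho_i\ge\rho_*\}\le\frac{10\,G'(u)}{\rho_*^2}\lesssim\frac{\log^2(1/\delta)}{d\Lambda}.$$

**Step 4: Small radii.** Markov's inequality, conditionally on $(Y_t,I)$, gives

$$\mathbb P(I\in S,\ \rho_I<\rho_*)\le2\,\mathbb P(I\in S,\ \rho\le2\rho_*).$$

Condition on a value $\rho\le2\rho_*$, and let $\gamma:=\mathcal N((0,\rho),\mathbb I_d)$. Given $I=i$, the density of $Y_t/\sqrt t$ with respect to $\gamma$ has second moment $e^{\rho^2}\le\sqrt K$. Let $E_i$ be the set of normalized observations for which $i\in S$. Since $|S|\le1/\delta$, we have $\sum_i\gamma(E_i)\le1/\delta$. The Cauchy–Schwarz inequality yields

$$\mathbb P(I\in S\mid\rho)\le\frac1K\sum_i\big(\sqrt K\,\gamma(E_i)\big)^{1/2}\le\delta^{-1/2}K^{-1/4}\le\delta^{-1/2}e^{-d/40}.$$

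Together with Step 3, this proves the first claim.

**Step 5: Pairs.** If a pair meets $S$, then its member with the larger posterior probability lies in $S$. The posterior mass of the pairs that meet $S$ is therefore at most $2\sum_{i\in S}\pi_i$. Taking expectations proves the second claim. $\square$

### B.2 Proof of Lemma 3.5

**1.** If $i\notin S(y,t)$, then by continuity $\chi(\pi_i)$ vanishes in a neighborhood of $(y,t)$.

**2.** Define

$$\mathcal E:=\sum_i\pi_i^2|v_i|^2,\qquad \mathcal E':=\sum_{i:\,\pi_i\notin[2\delta,1-2\delta]}\pi_i^2|v_i|^2 .$$

For convex $\varphi$ with $\varphi(0)=\varphi'(0)=0$, we have $0\le\sum_i\varphi(\pi_i)\le\varphi(1)$. Apply Lemma A.2 to this sum, first with $\varphi(x)=x^2$. Then apply it with a continuous $\varphi''\in[0,2]$ that equals $2$ outside $[2\delta,1-2\delta]$ and vanishes on $[3\delta,1-3\delta]$. Under $P^0$, this gives

$$\int\mathbb E\,\mathcal E\,du\le1,\qquad\int\mathbb E\,\mathcal E'\,du\le12\delta.\tag{B.3}$$

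Split $\sum_i\pi_ia_iv_i=D_1+D_2$ and $\sum_i\pi_ia_i=s_1+s_2$. The first parts carry the factors $\chi(\pi_i)$, and the second parts carry $1-\chi(\pi_i)$. By (3.2),

$$z_{P^a}-\tilde f^a=\frac{\theta D_2}{1+\theta(s_1+s_2)}-\frac{\theta^2s_2D_1}{(1+\theta(s_1+s_2))(1+\theta s_1)}.$$

Each factor in the denominators is at least $1/2$, so $|z_{P^a}-\tilde f^a|\le2\theta(|D_2|+|s_2||D_1|)$.

For fixed vectors $w_i$, the sum $\xi=\sum_ia_iw_i$ is a Rademacher sum over the pairs. It satisfies $\mathbb E_a|\xi|^2\le2\sum_i|w_i|^2$ and $\mathbb E_a|\xi|^4\le3(\mathbb E_a|\xi|^2)^2$. Therefore $\mathbb E_a|D_2|^2\le2\mathcal E'$ and, by Cauchy–Schwarz,

$$\mathbb E_a\big[s_2^2|D_1|^2\big]\le12\,\mathcal E\sum_{i:\,\pi_i\notin[2\delta,1-2\delta]}\pi_i^2\le12(\mathcal E'+2\delta\,\mathcal E).$$

The last inequality follows from two cases. If some $\pi_i>1-2\delta$, then $\mathcal E=\mathcal E'$ and the sum is at most one. Otherwise the sum is at most $2\delta$.

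Since $p_t^a\le\frac32p^0_t$, the bounds (B.3) give $\mathbb E_a\mathcal R_{P^a}(\tilde f^a)\lesssim\theta^2\delta$. The projection is $1$-Lipschitz, so

$$|f^a-z_{P^a}|\le|\tilde f^a-z_{P^a}|+|z_{P^a}|\,\mathbf 1\{|z_{P^a}|>3\sqrt d\}.$$

The claim follows from Lemma A.1.

**3.** At level $t_0$, let $\hat I$ maximize $\langle Y_{t_0},(c_i,0)\rangle$ over $i$. We have $|c_i-c_j|\ge1$ for $i\ne j$, and $e^U/t_0\ge128d$. An error therefore requires $|Z|^2\ge32d$, and Markov's inequality gives

$$\mathbb P(\hat I\ne I)\le1/32.\tag{B.4}$$

Let $a,a'$ differ in at least a quarter of their coordinates, and put $\Delta:=a-a'$. Under $P^0$,

$$\mathbb E\big(\mathbb E[\Delta_I\mid Y_{t_0}]\big)^2\ge\mathbb E\Delta_I^2-\mathbb E(\Delta_I-\Delta_{\hat I})^2\ge1-\tfrac{16}{32}=\tfrac12 .$$

The densities $p,p'$ of $P^a_{t_0},P^{a'}_{t_0}$ satisfy $(\sqrt p+\sqrt{p'})^2\le6p^0_{t_0}$. By (3.2),

$$H^2(P^a_{t_0},P^{a'}_{t_0})=\frac12\int\frac{(p-p')^2}{(\sqrt p+\sqrt{p'})^2}\ge\frac{\theta^2}{24}.$$

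By the triangle inequality, any two sign vectors in $\{a:H^2(P^a_{t_0},Q)<\theta^2/96\}$ differ on fewer than a quarter of the $K/2$ pairs. Hoeffding's inequality bounds the probability of this set by $e^{-K/16}$. $\square$

### B.3 Proof of Lemma 3.8

Along the reverse process (A.1), with integrals over $s\in[0,T-t_0]$, define

$$\Xi_f:=-\int\frac{\langle D,dW_s\rangle}{\sqrt t},\qquad A_f:=\int\frac{|D|^2}{t}\,ds.$$

Then $\Xi_f$ is the terminal value of a square-integrable continuous martingale with quadratic variation $A_f$. We drop the subscript $f$.

**1.** The formula for $A$ is Fubini's theorem, and $\mathbb E\Xi^2=\mathbb EA$ is Itô's isometry. By (A.1),

$$\Xi=-\int\frac{\langle D,dW'_s\rangle}{\sqrt t}+\int\langle D,Z_t-z_P\rangle\,du.$$

The first term has conditional mean zero given $X$, which proves the formula for $\Xi$. This argument applies to every square-integrable field $D$.

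**2.** The stochastic exponential $\exp(2\lambda\Xi-2\lambda^2A)$ has mean at most one. By Cauchy–Schwarz and $\lambda\le1/4$,

$$\mathbb Ee^{\lambda\Xi-3\lambda A/8}\le\big(\mathbb Ee^{(2\lambda^2-3\lambda/4)A}\big)^{1/2}\le\big(\mathbb Ee^{-\lambda A/4}\big)^{1/2}.$$

Since $e^{-\lambda A/4}\le1-\lambda(1\wedge A)/5$, the right-hand side is at most $e^{-\lambda\kappa/10}$.

**3.** Let $Q'_f$ be the output law of (2.1) when started from $P_T$. Girsanov's theorem and data processing give

$$H^2(P_{t_0},Q'_f)\le1-\mathbb Ee^{\Xi/2-A/4}.$$

Stop the martingale when its quadratic variation reaches one, and call the resulting terminal value $\Xi'$. Then $\mathbb E\Xi'=0$ and $\mathbb E\Xi'^2=\kappa$, and $\Xi'=\Xi$ on $\{A<1\}$. Hence

$$e^{\Xi/2-A/4}\ge\mathbf 1\{A<1\}\Big(1+\frac{\Xi'}2-\frac{1\wedge A}4\Big).$$

Using $\mathbb P(A\ge1)\le\kappa$ and Cauchy–Schwarz,

$$H^2(P_{t_0},Q'_f)\le\mathbb P(A\ge1)+\tfrac12\mathbb E\big[\Xi'\mathbf 1\{A\ge1\}\big]+\tfrac\kappa4\le2\kappa .$$

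By data processing and convexity,

$$H^2(Q'_f,Q_f)\le H^2\big(P_T,\mathcal N(0,T\mathbb I_d)\big)\le\mathbb E\big[1-e^{-|X|^2/(8T)}\big]\le\frac{R^2}{8T}.$$

The triangle inequality for $H$ finishes the proof. $\square$

### B.4 Proof of Proposition 3.7

Use the construction of Section 3.2 with $\delta=1/64$. For a sign vector $a$ chosen below, let $P_\theta$ be the law $P^a$, now with $\theta\in[-1/2,1/2]$ as the parameter. Its Fisher information at zero is $\mathbb Ea_I^2=1$. All expectations below are under $P^0$. Put

$$\bar a_t:=\sum_i\pi_ia_i,\qquad D:=\sum_i\pi_ia_iv_i,\qquad\Gamma:=\int\mathbb E|D|^2du,$$

so that $z_{P_\theta}=z+\theta D/(1+\theta\bar a_t)$.

**Step 1: Curvature.** Lemma A.2 gives $\Gamma=\mathbb E\bar a_{t_0}^2-\mathbb E\bar a_T^2$. By (B.4), $\mathbb E\bar a_{t_0}^2\ge1-\mathbb E(a_I-a_{\hat I})^2\ge7/8$.

Next, $\mathbb E\bar a_T^2\le\mathbb E|\bar a_T|$, which is the total variation distance between the laws of $Y_T$ given $a_I=1$ and given $a_I=-1$. By convexity, Pinsker's inequality and (3.1), it is at most $R/\sqrt T\le1/8$. Thus $\Gamma\ge3/4$ for every $a$.

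On $\{S=\emptyset\}$, we have $\mathbb E_a|D|^2\le2\mathcal E'$. By (B.3), some $a$ satisfies $\int\mathbb E[|D|^2\mathbf 1\{S=\emptyset\}]\,du\le24\delta=3/8$. Fix this $a$. Then

$$\int\mathbb E\big[|D|^2\mathbf 1\{S\ne\emptyset\}\big]du\ge\Gamma/2.\tag{B.5}$$

**Step 2: Asymptotic normality.** The contrast of one observation is the average over its copies of $(|z_{P_\theta}-Z|^2-|z-Z|^2)/(2\nu(u))$. Since $D$, $Z-z$ and $1/\nu$ are bounded, the contrast and its $\theta$-derivatives are bounded. Its mean is

$$\frac{\theta^2}{2}\int\mathbb E\frac{|D|^2}{(1+\theta\bar a_t)^2}\,du\ge\frac29\,\theta^2\,\Gamma,$$

and the second derivative of this mean at zero is $\Gamma$.

For such a contrast, the M-estimator is consistent and asymptotically normal. Its asymptotic variance is the variance of the contrast's derivative at zero, divided by $\Gamma^2$ (van der Vaart, 1998, Theorems 5.7 and 5.23). With $\psi:=\langle D,Z-z\rangle/\nu(u)$ for a single copy, this reads

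$$\Gamma^2\sigma_m^2=\operatorname{Var}\big(\mathbb E[\psi\mid X]\big)+\frac1m\,\mathbb E\operatorname{Var}(\psi\mid X).\tag{B.6}$$

By part 1 of Lemma 3.8, applied to the field $D$, we have $\mathbb E[\psi\mid X]=\mathbb E[\Xi\mid X]$ with $\mathbb E\Xi^2=\Gamma$. Therefore $\lim_m\sigma_m^2\le1/\Gamma\le4/3$.

**Step 3: The variance.** Since $\mathbb E\psi=0$, equation (B.6) implies $m\Gamma^2\sigma_m^2\ge\mathbb E\psi^2$. The identity $D=\mathbb E[a_I(Z-z)\mid Y_t]$ and Cauchy–Schwarz give $|D|^4\le\mathbb E[\langle D,Z-z\rangle^2\mid Y_t]$. Hence

$$\mathbb E\psi^2\ge\int\frac{\mathbb E|D|^4}{\nu(u)}\,du.$$

By Lemma 3.4, $\mathbb P(S\ne\emptyset)\le\delta^{-1}\,\mathbb P(I\in S)\lesssim1/(d\Lambda)$ at every level. Applying Cauchy–Schwarz to (B.5), we conclude that

$$\frac{\Gamma^2}4\le\int\frac{\mathbb E|D|^4}{\nu(u)}\,du\int\nu(u)\,\mathbb P(S\ne\emptyset)\,du\lesssim\frac{m\,\Gamma^2\sigma_m^2}{d\Lambda}.$$

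Thus $\sigma_m^2\ge c\,d\Lambda/m$. $\square$
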